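# The Best Convex MAP Denoiser for an Arbitrary Prior, up to Constants, with One Regularizer for All Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation with a convex regularizer is a standard substitute for the minimum mean squared error (MMSE) estimator. Its usual justification assumes a log-concave posterior, and its best possible accuracy on multimodal data is understood only for special priors. In this paper, we determine that accuracy for Gaussian denoising, up to universal constants, for every prior with a finite second moment in every dimension. Project the prior onto the laws that the noise $\mathcal N(0,\sigma^2I)$ dominates in convex order, and let $F(\sigma)$ be the second moment of the projection. We prove that every 1-Lipschitz denoiser has distortion at least $F(\sigma)/12$, and that a convex MAP estimator has distortion at most $3F(\sigma)$. We then construct one convex regularizer, depending only on the prior, that is within a universal factor of the best 1-Lipschitz denoiser at all noise levels simultaneously. For log-concave priors it is therefore within a universal factor of the MMSE. The characterization extends to linear operators, at the cost of their squared condition number and with an operator-dependent regularizer. The results are statistical: we do not show that these regularizers can be evaluated efficiently.

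## 1 Introduction

Bayesian inverse problems ask for a signal to be recovered from a degraded observation with the help of a prior. Under squared error the best estimate is the posterior mean. It is also the endpoint from which the optimal distortion–perception curve is built (Freirich et al., 2021). Because it is expensive to compute, many solvers replace it with a MAP estimate.

Zhang et al. (2026) make this replacement the first stage of a zero-shot method for traversing the distortion–perception tradeoff. They justify it when the true posterior is strongly log-concave, and they leave multimodal posteriors open. For real data, however, log-concavity is more naturally a property of the model, since a convex regularizer makes the modelled posterior log-concave whatever the data are. This raises two questions. How small can the distortion of such a model be for a given multimodal prior? Can one regularizer achieve it at every noise level, as zero-shot use requires?

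Existing answers cover particular models. Celentano & Montanari (2022) and Tan et al. (2026) treat independent coordinates in a high-dimensional limit. Oymak & Hassibi (2016) evaluate a given regularizer at low noise. Liu (2026) studies whether one regularizer can reproduce posterior means exactly at two noise levels. To our knowledge, neither question has been answered for general priors.

We answer both up to universal constants, for Gaussian denoising with any prior of finite second moment. The construction has two stages.

- The first stage shrinks the prior by removing the largest part of the signal that Gaussian noise dominates in convex order. The energy of the removed part determines the best distortion of convex MAP estimators, and of all 1-Lipschitz denoisers (Theorem 3.2). For Gaussian priors this energy is the reverse water-filling sum $\sum_i\min(\lambda_i,\sigma^2)$.
- The second stage mixes the shrunken priors and takes the optimal transport potential between the mixture and a Gaussian. This one convex function is within a universal factor of the best 1-Lipschitz denoiser at every noise level (Theorem 3.4).

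We also extend the characterization to linear operators that are well conditioned on their row space, using an operator-dependent regularizer. Finally, we give a Gaussian compressed sensing guarantee for the single regularizer.

## 2 Backgrounds

### 2.1 Convex MAP estimation

Let $\mathcal P_2$ be the set of laws on $\mathbb R^n$ with a finite second moment, and let $\gamma=\mathcal N(0,I)$. We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$. Throughout, $X\sim p\in\mathcal P_2$. The denoising observation is $Y=X+\sigma Z$, with $Z\sim\gamma$ independent of $X$.

For a closed proper convex function $R$, define
$$\hat x_{R,\sigma}(y)=\arg\min_x\ \tfrac12|y-x|^2+\sigma R(x),\qquad D(R,\sigma)=\|\hat x_{R,\sigma}(Y)-X\|^2. \tag{1}$$
This estimate is the mode of a $\sigma^{-2}$-strongly log-concave modelled posterior.

Let $D_{\rm cvx}(\sigma)=\inf_RD(R,\sigma)$. Let $D_{\rm Lip}(\sigma)$ be the infimum of $\|f(Y)-X\|^2$ over all 1-Lipschitz maps $f$, and let $D^*(\sigma)$ be the MMSE. The map (1) is 1-Lipschitz, so
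$$D^*(\sigma)\le D_{\rm Lip}(\sigma)\le D_{\rm cvx}(\sigma).$$
In all three quantities the estimator may depend on both $p$ and $\sigma$.

### 2.2 Optimal transport from the Gaussian

A coupling $(U,V)$ of two laws in $\mathcal P_2$ is *optimal* if it maximizes $\mathbb E\langle U,V\rangle$. By Brenier's theorem, the optimal coupling of $q\in\mathcal P_2$ and $\gamma$ is $(\nabla\phi_q(V),V)$ for a finite convex function $\phi_q$. We call the conjugate $\psi_q=\phi_q^*$ the *Brenier potential* of $q$. Under this coupling, $V\in\partial\psi_q(U)$ almost surely.

### 2.3 Convex order

Let $\Pi$ be the set of couplings $(X,V)$ of $p$ and $\gamma$. For $\pi\in\Pi$, put $m_\pi(x)=\mathbb E_\pi[V\mid X=x]$, and let
$$K=\{m_\pi:\pi\in\Pi\}\subset L^2(p;\mathbb R^n).$$
This set is closed and convex (Lemma B.2). By Strassen's theorem, $m\in K$ exactly when $\mathbb Eh(m(X))\le\mathbb Eh(Z)$ for every convex $h$. Projection onto $K$ corresponds to the Wasserstein projection in convex order of Gozlan & Juillet (2020) and Alfonsi et al. (2020).

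## 3 Stage-wise construction of a convex regularizer

In this section, we first solve the problem at one noise level and then merge the solutions. All proofs are in Appendices B and C.

### 3.1 Stage 1: Shrinking the prior

**Definition 3.1.** For $\tau>0$, let $m_\tau$ be the projection of the map $x\mapsto x/\tau$ onto $K$. The *shrunken signal* is
$$X_\tau=X-\tau m_\tau(X),$$
and its law is $p_\tau$. Define
$$k(\tau)=\|m_\tau(X)\|^2,\qquad F(\tau)=\|X-X_\tau\|^2=\tau^2k(\tau).$$
Set $X_0=X$, $p_0=p$, $F(0)=0$ and $k(0)=\lim_{\tau\downarrow0}k(\tau)$.

The function $F$ is nondecreasing. The function $k$ is nonincreasing and at most $n$, and it acts as the dimension of the prior at resolution $\tau$.

**Theorem 3.2.** For every $p\in\mathcal P_2$ and every $\sigma>0$,
$$\tfrac1{12}F(\sigma)\ \le\ D_{\rm Lip}(\sigma)\ \le\ D_{\rm cvx}(\sigma)\ \le\ D(\psi_{p_\sigma},\sigma)\ \le\ 3F(\sigma).$$

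Thus convex MAP denoising can approximate the MMSE within a constant factor exactly when $F(\sigma)$ is of the order of $D^*(\sigma)$.

The lower bound comes from re-noising. We add to the shrunken signal a Gaussian noise that is correlated with the removed part. The result is close to an ordinary noisy observation of $X$. Against this correlated noise, however, monotonicity of $\mathrm{id}-f$ prevents a 1-Lipschitz denoiser $f$ from restoring the removed part.

### 3.2 Stage 2: Merging all noise levels

The regularizer in Theorem 3.2 changes with $\sigma$. To remove this dependence, we show that the Brenier potential of any law $q$ works, provided that $q$ gives enough weight to a shrunken prior.

**Theorem 3.3.** For all $p,q\in\mathcal P_2$, $\tau\ge0$ and $\sigma>0$,
$$D(\psi_q,\sigma)\le F(\tau)+2\sigma^2\Big(\sqrt{k(\tau)}+\sqrt{\mathrm{KL}(p_\tau\|q)}\Big)^2.$$

We apply this to a mixture of shrunken priors. The components are indexed by dimension, so that the cost of a small weight is absorbed by $k$.

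> **Construction 1.**
> 1. For $j\in\mathbb Z$, let $\tau_j=\inf\{\tau>0:k(\tau)\le2^j\}$ and $w_j=2^{-|j|}/3$.
> 2. Form $q=\sum_jw_j\,p_{\tau_j}$.
> 3. Return $R_p=\psi_q$.

**Theorem 3.4.** There is a universal constant $C$ such that, for every $n$ and every $p\in\mathcal P_2$,
$$D(R_p,\sigma)\le C\,F(\sigma)\le12C\,D_{\rm Lip}(\sigma)\qquad\text{for all }\sigma>0.$$
Whenever $F(\sigma)\ge\sigma^2$, one may take $C=17$.

The noise level enters only through the prescribed weight $\sigma$ in (1). The competing denoiser may be redesigned for every $\sigma$ and need not come from a regularizer.

**Corollary 3.5.** If $p$ is log-concave, then for all $\sigma>0$,
$$\tfrac1{12}F(\sigma)\le D^*(\sigma)\le3F(\sigma),\qquad D(R_p,\sigma)\le12C\,D^*(\sigma).$$

The corollary needs no smoothness or strong log-concavity of the prior. Its last inequality fails for the MAP estimate under the true prior (Section 4.3).

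### 3.3 Beyond denoising

Let $Y=AX+\sigma Z$, where $A$ has full row rank and singular values in $[s_-,s_+]$. Let $D^*_A$ be the MMSE of this problem, and let $F_A$ be the function $F$ for the law of $AX$. Let $D^A_{\rm cvx}$ be the infimum of the distortion over convex $R$ and over estimators that minimize $\frac12|y-Ax|^2+\sigma R(x)$ for every $y$. Here $R$ may depend on $A$ and $\sigma$.

**Theorem 3.6.** For every $p\in\mathcal P_2$ and every such $A$,
$$\max\Big\{D_A^*,\ \frac{F_A(\sigma)}{12s_+^2}\Big\}\le D^A_{\rm cvx}\le D_A^*+\frac{3F_A(\sigma)}{s_-^2}.$$

Inpainting, average-pooling super-resolution and subsampled Walsh–Hadamard sensing all have $s_-=s_+$. For these tasks the theorem determines $D^A_{\rm cvx}$ up to a universal factor.

For Gaussian measurements, $R_p$ can be used unchanged.

**Theorem 3.7.** Let $p\in\mathcal P_2$, and let $A\in\mathbb R^{n_y\times n}$ have independent $\mathcal N(0,1)$ entries, independent of $X$. Let $y=AX+\xi$, and let $\hat x$ minimize $|y-Ax|+R_p(x)$. Suppose that $\tau\ge0$, $\eta\in(0,1)$ and $n_y\ge256\max\{k(\tau),1\}/\eta$. Then, with probability at least $1-2\eta-2e^{-n_y/40}$,
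$$|\hat x-X|\le6\sqrt{F(\tau)/\eta}+4|\xi|/\sqrt{n_y}.$$

## 4 Examples

### 4.1 Gaussian priors

Convex order is preserved under independent products and under taking marginals, so $F$ is additive over independent coordinates. It is also rotation invariant.

For $X\sim\mathcal N(0,\lambda)$, the projection of $x/\sigma$ onto the unit ball of $L^2(p)$ lies in $K$, and $K$ lies in that ball. Hence $F(\sigma)=\min(\lambda,\sigma^2)$. A Gaussian prior with covariance eigenvalues $\lambda_i$ therefore has
$$F(\sigma)=\sum_i\min(\lambda_i,\sigma^2).$$

### 4.2 A multimodal prior

Let $X$ be uniform on $\{\pm ae_1,\dots,\pm ae_n\}$, and put $\omega_n=\mathbb E\max_i|Z_i|\sim\sqrt{2\log n}$. Coupling $X$ to the coordinate of $V$ with the largest modulus, with its sign, shows that $\omega_nx/a\in K$. This element maximizes $\mathbb E\langle X,m(X)\rangle$ over $K$. It follows that
$$F(\sigma)=\min(a,\sigma\omega_n)^2.$$
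Nearest-point decoding gives $D^*(\sigma)\le8na^2e^{-a^2/4\sigma^2}$. As the modes separate, the MMSE tends to zero, while the best convex MAP distortion stays of order $\sigma^2\omega_n^2$.

### 4.3 The true log-prior

Let $p\propto e^{x_1}$ on the simplex $\{x\ge0,\ \sum_ix_i\le1\}$. This prior is log-concave, and $D^*(\sigma)\le\mathbb E|X|^2=O(1/n)$.

The MAP estimate under $p$ is the projection of $Y+\sigma^2e_1$ onto the simplex, which tends to $e_1$ as $\sigma\to\infty$. It therefore loses a factor of order at least $n$. By Corollary 3.5, $R_p$ loses only a constant.

## 5 Conclusion

For every prior with a finite second moment, a projection in convex order determines the best distortion of convex MAP denoising up to universal constants. One convex regularizer attains this order of distortion at all Gaussian noise levels.

**Limitations and future work.** We have not optimized the constants. We give no efficient method for learning or evaluating $R_p$, and our guarantees do not apply to the log-prior of a pretrained diffusion model. Theorem 3.6 uses an operator-dependent regularizer, and Theorem 3.7 is only an upper bound. We do not know whether the unmixed potential $\psi_p$ satisfies Theorem 3.4.

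## References

- Alfonsi, A., Corbetta, J., and Jourdain, B. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows*, 2nd ed. Birkhäuser, 2008.
- Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
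- De Philippis, G. and Figalli, A. Rigidity and stability of Caffarelli's log-concave perturbation theorem. *Nonlinear Anal.*, 2017.
- Freirich, D., Michaeli, T., and Meir, R. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.
- García Trillos, N. and Sen, B. A new perspective on denoising based on optimal transport. *Inf. Inference*, 2024.
- Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Gozlan, N. and Juillet, N. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 2020.
- Gribonval, R. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- Hua, D., Song, A., and Tudose, S. On Talagrand's convexity conjecture. Preprint, 2026.
- Jaffe, A., Ignatiadis, N., and Sen, B. Constrained denoising, empirical Bayes, and optimal transport. arXiv:2506.09986, 2025.
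- Jalal, A., Karmalkar, S., Dimakis, A., and Price, E. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.
- Leong, O., O'Reilly, E., Soh, Y. S., and Chandrasekaran, V. Optimal regularization for a data source. arXiv:2212.13597, 2022.
- Letrouit, C. and Manole, T. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.
- Liu, K. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
- Metya, N., Leong, O., and Soh, Y. S. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142, 2026.
- Nutz, M. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.
- Oymak, S. and Hassibi, B. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.
- Tan, B., Yang, A., and Rush, C. Spectral dependence of convex regularization. arXiv:2608.07432, 2026.
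- Traonmilin, Y., Gribonval, R., and Vaiter, S. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Zhang, J., Liu, Z., Yan, L., Xiao, Z., and Gu, Y. Stage-wise distortion–perception traversal in zero-shot inverse problems with diffusion models. arXiv:2605.28711, 2026.

# Appendix

Appendix A discusses related work. Appendix B proves the denoising results, and Appendix C proves the extensions.

## A More related works

Gribonval (2011) shows that the MMSE denoiser minimizes a penalized least squares objective. That penalty depends on the noise level and need not be convex. Celentano & Montanari (2022) bound convex regression from below in terms of the best convex denoising error for independent coordinates. They and Tan et al. (2026) identify log-concavity of the smoothed prior as the condition under which convexity costs nothing. Theorem 3.2 estimates this denoising error for every prior in $\mathcal P_2$.

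Leong et al. (2022) and Metya et al. (2026) optimize regularizers for a data source under a likelihood criterion. Traonmilin et al. (2021) optimize recovery criteria for low-dimensional models. Our criterion is the distortion itself. García Trillos & Sen (2024) and Jaffe et al. (2025) use optimal transport to make the output of a denoiser match the prior. Here the transport is to the noise law, and its potential is the regularizer. Jalal et al. (2021) analyze compressed sensing with arbitrary priors by posterior sampling.

Several ingredients of the proofs come from earlier work.

- Bounding error by the distance from a Gaussian vector to a subdifferential, and the argument for Theorem 3.7, follow Chandrasekaran et al. (2012) and Oymak & Hassibi (2016).
- Lemma B.3(a) is in the spirit of De Philippis & Figalli (2017). Convex order, log-concave conditional laws and Caffarelli's theorem are also combined by Hua et al. (2026), for a different purpose.
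- Inequality (5) is a form of Talagrand's transport inequality that follows directly from Ambrosio et al. (2008). Its use here was prompted by the stability theorem of Letrouit & Manole (2026).
- Weighting models by their complexity is classical (Barron & Cover, 1991).

## B Theoretical analysis for denoising

### B.1 Known results and lemmas

We use the following results, together with the gluing lemma and measurable selection of optimal couplings.

**(K1)** (Villani, 2009, Chapters 5 and 9.) If $\mu,\nu\in\mathcal P_2$ and $\nu$ has a density, their optimal coupling is unique. A coupling is optimal exactly when it has the form $(\nabla\phi(V),V)$ with $\phi$ convex. Weak limits of optimal couplings are optimal when the marginals converge in $W_2$.

**(K2)** (Caffarelli, 2000.) If $\nabla^2P\preceq\alpha I$ and $\nabla^2Q\succeq\beta I$ with $\beta>0$, the Brenier map from the density $e^{-P}$ to the density $e^{-Q}$ is $\sqrt{\alpha/\beta}$-Lipschitz.

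**(K3)** (Brascamp & Lieb, 1976.) Under a density $e^{-P}$ with $\nabla^2P\succ0$, we have $\operatorname{Var}h\le\mathbb E\langle(\nabla^2P)^{-1}\nabla h,\nabla h\rangle$.

**(K4)** (Nutz, 2022, Section 4.) For a nonnegative cost $c\in L^1(p\otimes\gamma)$, the minimizer of $\int c\,d\pi+\mathrm{KL}(\pi\|p\otimes\gamma)$ over $\Pi$ has density $e^{-c(x,v)-a(x)-b(v)}$ with respect to $p\otimes\gamma$, for some finite measurable $a,b$.

**(K5)** (Ambrosio et al., 2008, Proposition 9.3.9.) Suppose that $U$ has a density and that $(U,V_0)$ and $(U,V_1)$ are optimal couplings. Then the negative differential entropy of $(1-t)V_0+tV_1$ is convex in $t\in[0,1]$.

The first lemma is a standard property of proximal maps.

**Lemma B.1.** If $v\in\partial R(u)$, then for all $x,z$,
$$|\hat x_{R,\sigma}(x+\sigma z)-x|^2\le|u-x|^2+\sigma^2|z-v|^2.$$

*Proof.* Put $e=\hat x_{R,\sigma}(x+\sigma z)-x$, $a=u-x$ and $b=\sigma(z-v)$. Optimality gives $z-e/\sigma\in\partial R(x+e)$. Monotonicity of $\partial R$ then gives $\langle e-a,b-e\rangle\ge0$. Therefore
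$$|e|^2\le\langle e,a+b\rangle-\langle a,b\rangle\le\tfrac12\big(|e|^2+|a|^2+|b|^2\big).\qquad\square$$

**Lemma B.2.**

(a) The map $\pi\mapsto m_\pi$ is continuous for the weak topologies, and $K$ is closed and convex.

(b) If $\tau>0$, $V\sim\gamma$ and $\mathbb E[V\mid X]=m_\tau(X)$, then $(X_\tau,V)$ is optimal.

(c) $F$ is nondecreasing. The function $k$ is continuous, nonincreasing and at most $n$, and it tends to zero at infinity. It is positive unless $p$ is a point mass. Also $\|X_\tau\|\le\|X\|$.

*Proof.* (a) For bounded continuous $h$, the integral $\int\langle h(x),v\rangle\,d\pi$ is weakly continuous on $\Pi$, because the marginal $\gamma$ is fixed. Such $h$ are dense in $L^2(p)$, and $\|m_\pi\|^2\le n$. This proves continuity. So $K$ is a continuous affine image of the compact convex set $\Pi$.

(b) The projection inequality reads
$$\mathbb E\langle X_\tau,m(X)\rangle\le\mathbb E\langle X_\tau,m_\tau(X)\rangle\qquad(m\in K). \tag{2}$$
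Every coupling of $p_\tau$ and $\gamma$ lifts to an element of $\Pi$ by gluing. Hence (2) is the claimed optimality.

(c) Let $0<\tau<\tau'$, and write $m=m_\tau$, $m'=m_{\tau'}$. Adding two instances of (2) gives $\mathbb E\langle\tau'm'-\tau m,m-m'\rangle\ge0$. By Cauchy–Schwarz,
$$(\tau'\|m'\|-\tau\|m\|)(\|m\|-\|m'\|)\ge0.$$
This forces $\|m\|\ge\|m'\|$ and $\tau\|m\|\le\tau'\|m'\|$.

The projection is 1-Lipschitz and $0\in K$. This gives continuity, $k(\tau)\le\|X\|^2/\tau^2$ and $\|X_\tau\|\le\|X\|$. If $m_\tau=0$, then (b) makes the independent coupling optimal, and (K1) forces $X$ to be constant. $\square$

The next lemma shows that, when the conditional laws of a Gaussian vector are strongly log-concave, their means control their distance from a Gaussian.

**Lemma B.3.** Suppose that $V\sim\gamma$ and that the law of $V$ given $X=x$ is $e^{-\chi_x}\gamma$, with $\chi_x$ smooth and convex. Put $m=\mathbb E[V\mid X]$. For $\theta\in(0,\pi/2]$, let $s=\sin\theta$, $c=\cos\theta$ and $\tilde V=sV+cG$, where $G\sim\gamma$ is independent of $(X,V)$.

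(a) There is $Z\sim\gamma$, independent of $X$, such that $\|\tilde V-sm-Z\|\le s\tan(\theta/2)\,\|m\|$.

(b) If $\theta<\pi/2$, then $\zeta=\mathbb E[V-s\tilde V\mid X,\tilde V]$ satisfies $\|\zeta\|\le c\,\|m\|$.

*Proof.* Write the conditional density of $\tilde V$ as $e^{-P_x}$. For $c>0$,
$$\nabla^2P_x=c^{-2}I-s^2c^{-4}\operatorname{Cov}(V\mid X=x,\tilde V).$$
By (K3) this covariance is at most $c^2I$. Hence
$$I\preceq\nabla^2P_x\preceq c^{-2}I. \tag{3}$$
For $c=0$, the lower bound in (3) holds by assumption.

(a) Let $S_x$ be the Brenier map from $\gamma$ to $e^{-P_x}$. We have $cI\preceq\nabla S_x\preceq I$, by (K2) applied to $S_x$ and, if $c>0$, to its inverse. Realize $\tilde V=S_X(Z)$ with $Z\sim\gamma$ independent of $X$.

Put $h_x=\mathrm{id}-S_x$ and $d=\|\tilde V-sm-Z\|^2$. Then $d$ is the mean conditional variance of $h_X(Z)$ given $X$, summed over coordinates. Since $0\preceq\nabla h_x\preceq(1-c)I$, (K3) for $\gamma$ gives
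$$d\le(1-c)\,\mathbb E\operatorname{div}h_X(Z).$$
The mean conditional variance of $\tilde V=Z-h_X(Z)$ is $n-s^2\|m\|^2$. By Gaussian integration by parts, it also equals $n-2\mathbb E\operatorname{div}h_X(Z)+d$. Thus
$$2d\le(1-c)\big(d+s^2\|m\|^2\big).$$
This is the claim, because $(1-c)/(1+c)=\tan^2(\theta/2)$.

(b) Put $\xi=\nabla P_X(\tilde V)-\tilde V$ and $Q=\nabla^2P_X(\tilde V)-I$. Tweedie's formula gives $\zeta=-(c^2/s)\xi$. Also $\mathbb E[\xi\mid X]=-sm$.

The vector $V-s\tilde V$ is independent of $\tilde V$, so $\mathbb E\langle\xi,\tilde V\rangle=0$. Integration by parts under $e^{-P_x}$ then gives
$$\mathbb E\operatorname{tr}Q=\mathbb E\langle\xi,\tilde V+\xi\rangle=\|\xi\|^2.$$
By (3), $0\preceq Q(I+Q)^{-1}\preceq s^2I$. Applying (K3) to each coordinate of $\xi$, conditionally on $X$, we obtain
$$\|\xi\|^2-s^2\|m\|^2\le\mathbb E\operatorname{tr}\big(Q^2(I+Q)^{-1}\big)\le s^2\|\xi\|^2.$$
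So $\|\xi\|\le(s/c)\|m\|$, which proves (b). $\square$

Entropic regularization approximates $m_\tau$ by couplings of this kind.

**Lemma B.4.** Fix $\tau>0$. For each $\varepsilon>0$ there is $\pi^\varepsilon\in\Pi$, with conditional mean $m^\varepsilon$, whose density with respect to $p\otimes\gamma$ is
$$\exp\big(\langle u^\varepsilon(x),v\rangle/\varepsilon-a(x)-b(v)\big),\qquad u^\varepsilon(x)=x-\tau m^\varepsilon(x). \tag{4}$$
The function $b$ is smooth and convex. Moreover, $m^\varepsilon\to m_\tau$ in $L^2(p)$ as $\varepsilon\downarrow0$.

*Proof.* Let $\pi^\varepsilon$ minimize
$$\tfrac1{2\tau}\|X-\tau m_\pi(X)\|^2+\varepsilon\,\mathrm{KL}(\pi\|p\otimes\gamma)$$
over $\Pi$. A minimizer exists by compactness and lower semicontinuity.

Differentiate the first term along segments from $\pi^\varepsilon$, and use convexity of the second. This shows that $\pi^\varepsilon$ also minimizes
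$$-\int\langle u^\varepsilon(x),v\rangle\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|p\otimes\gamma).$$
Now (K4), with cost $|u^\varepsilon(x)-v|^2/2\varepsilon$, gives (4). The marginal constraint gives, for almost every $v$,
$$b(v)=\log\int e^{\langle u^\varepsilon(x),v\rangle/\varepsilon-a(x)}\,p(dx).$$
The right side is convex and finite almost everywhere. It is therefore finite everywhere, and smooth as a log-Laplace transform.

For the convergence, let $(X,V)\in\Pi$ have conditional mean $m_\tau$. For $s\in(0,1)$, replace $V$ by $sV+\sqrt{1-s^2}\,G$ with an independent $G\sim\gamma$. This gives a coupling with finite relative entropy and conditional mean $sm_\tau$. Comparing with it and letting $s\uparrow1$ yields
$$\limsup_{\varepsilon\downarrow0}\|X-\tau m^\varepsilon\|\le\|X-\tau m_\tau\|.$$
Finally, (2) gives $\tau^2\|m^\varepsilon-m_\tau\|^2\le\|X-\tau m^\varepsilon\|^2-\|X-\tau m_\tau\|^2$. $\square$

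**Lemma B.5.** For every $\tau\ge0$ there is a triple $(X,V,Z)$ with $V,Z\sim\gamma$ such that $Z$ is independent of $X$, the coupling $(X_\tau,V)$ is optimal, and
$$\|V-Z\|^2\le2k(\tau).$$

*Proof.* Let $\tau>0$, and apply Lemma B.3(a) to $\pi^\varepsilon$ with $\theta=\pi/2$. The vector $V-m^\varepsilon-Z$ has conditional mean zero given $X$, so $\|V-Z\|^2\le2\|m^\varepsilon\|^2$.

These triples have fixed marginals, so they converge weakly along a sequence $\varepsilon\downarrow0$. In the limit, $Z$ is independent of $X$ and $\|V-Z\|^2\le2k(\tau)$. Lemmas B.2(a) and B.4 give $\mathbb E[V\mid X]=m_\tau(X)$. Lemma B.2(b) then gives optimality.

For $\tau=0$, take a further weak limit as $\tau\downarrow0$. Since $\|X-X_\tau\|^2\le n\tau^2$, inequality (2) passes to the limit and shows that $(X,V)$ is optimal. $\square$

The last lemma transfers subgradients from one Brenier potential to another.

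**Lemma B.6.** Let $\mu,q\in\mathcal P_2$, and let $(U,V)$ be an optimal coupling of $\mu$ and $\nu$. Suppose that $\mathrm{KL}(\nu\|\gamma)$ and $\mathrm{KL}(\mu\|q)$ are finite. On an extension of the probability space there is $V'\in\partial\psi_q(U)$ such that
$$\|V-V'\|\le\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}+\sqrt{2\,\mathrm{KL}(\mu\|q)}.$$

*Proof.* We first adjoin $V_0\sim\gamma$ so that $(U,V_0)$ is optimal and
$$\|V-V_0\|^2\le2\,\mathrm{KL}(\nu\|\gamma). \tag{5}$$
If $\mu$ has a density, let $V_0$ be the image of $U$ under the Brenier map to $\gamma$. Let $\nu_t$ be the law of $(1-t)V_0+tV$. Up to a constant, $\mathrm{KL}(\cdot\|\gamma)$ is the negative entropy plus half the second moment. So (K5) gives
$$0\le\mathrm{KL}(\nu_t\|\gamma)\le t\,\mathrm{KL}(\nu\|\gamma)-\tfrac12t(1-t)\|V-V_0\|^2.$$
Divide by $t$ and let $t\downarrow0$ to obtain (5).

For general $\mu$, apply this to $\mu*\mathcal N(0,\delta I)$ and take a weak limit of the triples as $\delta\downarrow0$. By (K1), both limiting pairs are optimal, and the limiting $(U,V)$ has the given law. The bound (5) persists by lower semicontinuity.

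Now define $\nu'(dv)=\frac{d\mu}{dq}(\nabla\phi_q(v))\,\gamma(dv)$. Then $\mathrm{KL}(\nu'\|\gamma)=\mathrm{KL}(\mu\|q)$. For $V'\sim\nu'$, the pair $(\nabla\phi_q(V'),V')$ is the optimal coupling of $\mu$ and $\nu'$, and it lies in the graph of $\partial\psi_q$. Apply (5) to this pair as well. The two triples have the same marginal $(U,V_0)$ by uniqueness. Glue them along it and use the triangle inequality. $\square$

### B.2 Proof of Theorem 3.2

**Upper bound.** Take the triple of Lemma B.5 with $\tau=\sigma$. Then $V\in\partial\psi_{p_\sigma}(X_\sigma)$, and Lemma B.1 gives
$$D(\psi_{p_\sigma},\sigma)\le F(\sigma)+2\sigma^2k(\sigma)=3F(\sigma).$$

**Lower bound.** Let $f$ be 1-Lipschitz, so that $g=\mathrm{id}-f$ is monotone. Take $\theta=\pi/6$ and $\tau=s\sigma=\sigma/2$. Let $(X,V)\sim\pi^\varepsilon$ be the coupling of Lemma B.4, and put
$$m=m^\varepsilon(X),\qquad U=X-\tau m.$$
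With $\tilde V$, $Z$ and $\zeta$ as in Lemma B.3, define the re-noised signal $Y'=U+\sigma\tilde V$.

We claim that
$$\mathbb E\langle g(Y'),\zeta\rangle=\mathbb E\langle g(Y'),V-s\tilde V\rangle\ge0. \tag{6}$$
The equality holds because $Y'$ is a function of $(X,\tilde V)$. For the inequality, fix $w$ and put $h_w(v)=\mathbb E[g(U+\sigma w)\mid V=v]$. By (4), this field is smooth and
$$\operatorname{div}h_w(v)=\frac1{2\varepsilon}\,\mathbb E\big[\langle g(U+\sigma w)-g(U'+\sigma w),\,U-U'\rangle\bigm|V=v\big]\ge0,$$
where $U'$ is a conditionally independent copy of $U$.

The flux of $h_w$ through every sphere centred at $sw$ is therefore nonnegative. Given $\tilde V=w$, the law of $V$ is $\mathcal N(sw,c^2I)$. Integrating over radii gives
$$\mathbb E[\langle h_w(V),V-sw\rangle\mid\tilde V=w]\ge0.$$
Since $U$ and $\tilde V$ are independent given $V$, averaging over $w$ proves (6).

Next, write
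$$g(Y')=\sigma\tilde V-\tau m-(f(Y')-X).$$
We have $\mathbb E\langle\tilde V,\zeta\rangle=0$ and $\mathbb E\langle m,\zeta\rangle=c^2\|m\|^2$. Thus (6) and Lemma B.3(b) give
$$\tau c^2\|m\|^2\le\|f(Y')-X\|\,\|\zeta\|\le c\,\|m\|\,\|f(Y')-X\|.$$
Hence $\|f(Y')-X\|\ge\tau c\|m\|$.

By Lemma B.3(a),
$$\|Y'-(X+\sigma Z)\|=\sigma\|\tilde V-sm-Z\|\le\tau\tan(\theta/2)\|m\|.$$
Since $f$ is 1-Lipschitz,
$$\|f(X+\sigma Z)-X\|\ge\big(\cos\theta-\tan(\theta/2)\big)\,\tau\|m\|.$$
The left side does not depend on $\varepsilon$, because $Z$ is independent of $X$. The constant is $3\sqrt3/2-2$, whose square exceeds $1/3$. Let $\varepsilon\downarrow0$ and use $k(\sigma/2)\ge k(\sigma)$ to conclude that
$$D_{\rm Lip}(\sigma)\ge\tfrac13F(\sigma/2)\ge\tfrac1{12}F(\sigma).\qquad\square$$

### B.3 Proof of Theorem 3.3

We may assume that $\mathrm{KL}(p_\tau\|q)$ is finite. Take the triple of Lemma B.5, and apply Lemma B.6 with $U=X_\tau$ and $\nu=\gamma$. This gives $V'\in\partial\psi_q(X_\tau)$ with
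$$\|Z-V'\|\le\sqrt{2k(\tau)}+\sqrt{2\,\mathrm{KL}(p_\tau\|q)}. \tag{7}$$
Now apply Lemma B.1 with $(u,v)=(X_\tau,V')$. $\square$

### B.4 Proof of Theorem 3.4 and Corollary 3.5

If $p$ is a point mass, then $q=p$ and the distortion is zero. Assume otherwise. By Lemma B.2(c), the $\tau_j$ are finite and nonincreasing in $j$, we have $k(\tau_j)\le2^j$, and $q\in\mathcal P_2$.

For $\tau\ge0$, put $\bar k=\max\{k(\tau),1\}$ and $j=\lceil\log_2\bar k\rceil$. Then $\tau_j\le\tau$, $k(\tau_j)\le2\bar k$ and $\mathrm{KL}(p_{\tau_j}\|q)\le\log(1/w_j)\le\log(6\bar k)$. With $U=X_{\tau_j}$, inequality (7) provides $V'\in\partial R_p(U)$ such that
$$\|X-U\|^2\le F(\tau),\qquad\|Z-V'\|\le2\sqrt{\bar k}+\sqrt{2\log(6\bar k)}\le4\sqrt{\bar k}. \tag{8}$$

Fix $\sigma$, and write $k=k(\sigma)>0$ and $F=\sigma^2k$. Lemma B.1 and (8) give
$$D(R_p,\sigma)\le F+16\sigma^2\max\{k,1\}.$$
This is $17F$ when $k\ge1$. It is at most $(1+16/k_0)F$ when $k\ge k_0$, for any fixed $k_0\le1$.

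It remains to treat small $k$. Put $\ell=\log(1/k)$. Choose a universal $k_0\le e^{-4}$ such that
$$\mathbb P(Z_1\ge\sqrt\ell+1)>4k\qquad\text{for all }k<k_0. \tag{9}$$
This is possible because the left side is $k^{1/2+o(1)}$.

Assume $k<k_0$, and now take $j=\lceil\log_2k\rceil\le0$. Then $\tau_j\le\sigma$ and $w_j\ge k/3$. Let $(X,V,Z)$ be the triple of Lemma B.5 at $\tau_j$, and put $U=X_{\tau_j}$. We have
$$\|X-U\|^2\le F,\qquad\|V-Z\|^2\le4k.$$

**The law of $U$ has a large atom.** Put $C_u=\partial\psi_{p_{\tau_j}}(u)$ and $\delta(u)=\mathbb E\operatorname{dist}^2(Z,C_u)$. Since $Z$ is independent of $U$, we have $\mathbb E\delta(U)\le4k$. Choose $u_0$ with $\delta(u_0)\le4k$.

Let $u\ne u_0$ with $C_u\ne\emptyset$. By monotonicity, there are a unit vector $e$ and a number $\lambda$ such that
$$C_{u_0}\subset\{\langle\cdot,e\rangle\le\lambda\},\qquad C_u\subset\{\langle\cdot,e\rangle\ge\lambda\}.$$
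The first inclusion gives $\mathbb E(Z_1-\lambda)_+^2\le4k$, so $\lambda\ge\sqrt\ell$ by (9). The second gives $\delta(u)\ge\mathbb E(\lambda-Z_1)_+^2\ge\ell$, by Jensen's inequality. With $E=\{U=u_0\}$, Markov's inequality yields
$$\alpha:=\mathbb P(E^c)\le4k/\ell\le k.$$

**The error outside $E$.** Suppose $\alpha>0$. Conditionally on $E^c$, the pair $(U,V)$ is optimal by (K1). Its marginals $\mu,\nu$ satisfy $\mu\le3q/(k\alpha)$ and $\nu\le\gamma/\alpha$. Lemma B.6 gives $V'\in\partial R_p(U)$ on $E^c$ with
$$\mathbb E\big[|V-V'|^2\mathbf 1_{E^c}\big]\le8\alpha\log\frac3{k\alpha}\le\frac{32k}\ell\log\frac{3\ell}{4k^2}\le96k.$$
The middle step uses that $\alpha\log(3/(k\alpha))$ is increasing on $(0,1]$. By Lemma B.1, the event $E^c$ contributes at most $F+\sigma^2(8k+192k)=201F$ to the distortion.

**The error on $E$.** Let $J$ be independent of $X$, with $\mathbb P(J=i)$ proportional to $w_i$ for $i\ge j$. Let $\rho$ be the law of $X_{\tau_J}$ given $E$. Since $\tau_J\le\sigma$ and $\sum_{i<j}w_i=2^j/3\le k$,
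$$(1-\alpha)\int|u-u_0|^2\rho(du)\le\|X_{\tau_J}-U\|^2\le4F,\qquad\rho\le\frac q{(1-k)^2}.$$

The event $E$ depends only on $X$, so $Z\sim\gamma$ conditionally on $E$. On $E$, put $U'=\nabla\phi_\rho(Z)$. Apply Lemma B.6 to the optimal pair $(U',Z)$. It gives $V'\in\partial R_p(U')$ with
$$\mathbb E\big[|Z-V'|^2\mid E\big]\le-4\log(1-k)\le8k.$$
Moreover,
$$\mathbb E\big[|X-U'|^2\mathbf 1_E\big]\le2\|X-U\|^2+2\cdot4F\le10F.$$
By Lemma B.1, the event $E$ contributes at most $18F$.

Thus $D(R_p,\sigma)\le219F$ when $k<k_0$. Together with Theorem 3.2, this proves Theorem 3.4.

For Corollary 3.5, the Jacobian of the MMSE denoiser is $\sigma^{-2}\operatorname{Cov}(X\mid Y)$. If $p$ is log-concave, the posterior is $\sigma^{-2}$-strongly log-concave, so this Jacobian is at most $I$ by the Brascamp–Lieb inequality. Hence $D_{\rm Lip}=D^*$, and Theorems 3.2 and 3.4 apply. $\square$

## C Theoretical analysis beyond denoising

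### C.1 Proof of Theorem 3.6

**Lower bound.** A minimizer satisfies $A^\top(y-A\hat x)\in\sigma\partial R(\hat x)$. For two observations, monotonicity gives
$$|A(\hat x-\hat x')|^2\le\langle y-y',A(\hat x-\hat x')\rangle.$$
So $y\mapsto A\hat x(y)$ is a 1-Lipschitz denoiser for $AX$. Theorem 3.2 gives $s_+^2\|\hat x(Y)-X\|^2\ge F_A(\sigma)/12$. The bound $D_A^*$ holds for every estimator.

**Upper bound.** Use the coordinates $x_1=Ax$ and $x_2=Px$, where $P$ is the orthogonal projection onto $\ker A$. Then $|x|^2\le|x_1|^2/s_-^2+|x_2|^2$.

Let $f$ be the proximal map of Theorem 3.2 for the law of $AX$. For small $\eta>0$, put $f_\eta=(1-2\eta)f+\eta\,\mathrm{id}$. This is the gradient of an $\eta$-strongly convex, $(1-\eta)$-smooth function $h$. It is therefore a homeomorphism, and it is the proximal map of the strongly convex function $R_1=h^*-\frac12|\cdot|^2$.

In particular, $\mathbb E[PX\mid Y]$ is a square-integrable function of $f_\eta(Y)$. Choose a smooth, compactly supported map $w$ into $\ker A$ such that $\|w(f_\eta(Y))-\mathbb E[PX\mid Y]\|\le\eta$. Define
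$$\sigma R(x)=R_1(x_1)+\delta\sqrt{1+|x_2-w(x_1)|^2}.$$
The Hessian of the square root is a positive semidefinite matrix plus a bounded matrix supported on the $x_1$ block. So $R$ is convex for small $\delta>0$.

The unique MAP estimate is $x_1=f_\eta(y)$, $x_2=w(x_1)$. Its distortion is at most
$$\|f_\eta(Y)-AX\|^2/s_-^2+D_A^*+\eta^2.$$
Let $\eta\downarrow0$. $\square$

### C.2 Proof of Theorem 3.7

A minimizer exists because $R_p$, as the conjugate of a finite function, is coercive. Take $U$ from (8), which is a function of $X$. By Markov's inequality, with probability at least $1-2\eta$ over $X$,
$$|X-U|^2\le F(\tau)/\eta,\qquad\mathbb E_Z\operatorname{dist}^2(Z,\partial R_p(U))\le n_y/16.$$
Condition on such an $X$. Choose a compact convex set $B\subset\partial R_p(U)$ with $\mathbb E\operatorname{dist}(Z,B)\le0.26\sqrt{n_y}$, and let $s_B$ be its support function.

Gordon's (1985) min–max comparison states that, for a standard Gaussian vector $G$ in $\mathbb R^{n_y}$,
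$$\mathbb E\min_{|h|=1}\big(|Ah|+s_B(h)\big)\ge\mathbb E|G|+\mathbb E\min_{|h|=1}\big(s_B(h)-\langle Z,h\rangle\big).$$
The last minimum is at least $-\operatorname{dist}(Z,B)$. Since $n_y\ge256$, the right side is at least $(0.99-0.26)\sqrt{n_y}$.

The minimum on the left is 1-Lipschitz in $A$. By Gaussian concentration, with probability at least $1-2e^{-n_y/40}$,
$$|Ah|+s_B(h)\ge\tfrac12\sqrt{n_y}\,|h|\ \text{ for all }h,\qquad|A(X-U)|\le\tfrac54\sqrt{n_y}\,|X-U|.$$

Put $h=\hat x-U$ and $r=y-AU$. Optimality of $\hat x$ and the inclusion $B\subset\partial R_p(U)$ give $|r-Ah|+s_B(h)\le|r|$. Hence $|Ah|+s_B(h)\le2|r|$, and
$$|h|\le4|r|/\sqrt{n_y}\le5|X-U|+4|\xi|/\sqrt{n_y}.$$
Adding $|X-U|$ completes the proof. $\square$
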